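# A Stretched-Exponential Lower Bound for the Simplex Algorithm with s-Monotone Index Selection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An **s**-monotone index selection rule ranks the variables by a preference vector, and after a pivot it may only raise the preferences of the two variables that moved. Such rules make the simplex algorithm finite. We prove that they cannot make it fast, under two restrictions: the initial preferences do not depend on the objective function or the starting basis, and ties are broken by a fixed order or involve few variables. We construct a simple polytope in standard form with $n$ variables, and $O(n^{1/5})$ pairs of an objective and a starting basis, such that every rule of this kind needs $2^{\Omega(n^{1/5})}$ pivots for one of the pairs. The updates may be randomized, may use unlimited memory and computation, and may depend on the entire problem. The bound exceeds the diameter of every polytope of the same size.

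**Keywords:** linear programming, simplex algorithm, **s**-monotone index selection rules, lower bounds.

**Mathematics Subject Classification:** 90C05, 90C49, 52B12.

## 1 Introduction

We consider the linear programming problem

$$\min\ \mathbf c^T\mathbf x,\qquad A\mathbf x=\mathbf b,\qquad \mathbf x\ge\mathbf 0$$

with $n$ variables. At a feasible basis, a *candidate* is a nonbasic variable with negative reduced cost. The simplex algorithm lets an index selection rule decide which candidate enters. Classical anti-cycling choices are

1. the minimal index rule [6],
2. the last-in-first-out rule (LIFO) [14],
3. the most-often-selected-variable rule (MOSV) [14].

Csizmadia and Illés [7] placed these in the class of **s**-*monotone* rules. Such a rule selects a candidate with the largest entry in a vector **s**. A pivot changes only the entries of the two pivoted variables, and never decreases them. Together with a condition on infinite pivot sequences, this makes the simplex, monotonic build-up (MBU) simplex and criss-cross algorithms finite.

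The amounts by which the entries grow are left open. In [7] it is proposed to use this freedom, for instance by computing the updates from steepest edge values, and to search the class for rules with better properties. The basic question is whether some way of updating makes the simplex algorithm efficient. We show that none does, if the initial vector is independent of the objective and the starting basis, and ties are restricted as in Definition 2.1.

Earlier lower bounds are of three kinds.

1. **Particular rules.** The minimal index rule is exponential [3], also in combination with the Dantzig and largest increase rules [9]. Friedmann, Hansen and Zwick [10] proved a stretched-exponential bound for the minimal index rule with a random order.
2. **Classes of rules.** Disser, Loho, Maat and Mosis [8] treat rules that see only certain rankings of the candidates and have little or no memory. Black [5] treats all shadow vertex rules, with a free choice of the projection. His result is the closest to ours in spirit, but concerns a different class of paths.
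3. **All rules.** The polynomial Hirsch conjecture was disproved in 2026, as reported in [4], so no simplex rule is polynomial. However, diameters are at most $n^{O(\log n)}$ [12], so a diameter argument cannot give a stretched-exponential bound.

Our bound places no limit on what a rule may know, remember or compute when it updates. Hence we cannot design the problem against a prescribed order, because the rule rearranges the order as it runs. The problem has to locate the least preferred variables itself, and to keep the rule from touching them until they are needed.

Section 2 states the main theorem. Section 3 constructs the building block of the polytope. Section 4 proves the theorem and adds a short observation on the MBU simplex algorithm. Section 5 lists open questions.

## 2 The s-monotone runs

A *run* is a sequence of feasible bases $B_0,B_1,\dots$ produced by simplex pivots and continued until there is no candidate. The pivot at *time* $t$ leads from $B_t$ to $B_{t+1}$.

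**Definition 2.1.** A run is **s**-*monotone of width* $D$ if there are vectors $\mathbf s_0,\mathbf s_1,\ldots\in\mathbb R^n$ such that for all $t$:

1. $\mathbf s_{t+1}\ge\mathbf s_t$, with equality for all variables that neither enter nor leave at time $t$;
2. the variable entering at time $t$ has the largest $\mathbf s_t$-value among the candidates;
3. no value occurs more than $D$ times in $\mathbf s_t$.

Conditions 1 and 2 come from [7], whose condition on infinite sequences we do not need. Some restriction on ties is needed for the notion to constrain a finite run, since a constant vector is compatible with every run.

If a rule breaks its ties by a fixed order, say by smallest index, then its finite runs have width 1. To see this, subtract $\zeta v$ from the entry of variable $v$, for a small $\zeta>0$. This covers the minimal index rule, LIFO, MOSV and the generalized rules of [7], with such tie-breaking.

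**Theorem 2.2.** *For all integers $L\ge2$ and $D\ge1$ there are a rational system $A\mathbf x=\mathbf b$, $\mathbf x\ge\mathbf0$, and $4L$ pairs $(\mathbf c,B_0)$ of an objective and a feasible basis, with the following properties.*

1. *The system is bounded and nondegenerate, and has $n=O(L^3(L+D)^2)$ variables.*
2. *For every $\mathbf s_0$ there is a pair, depending only on the order of the entries of $\mathbf s_0$, for which every **s**-monotone run of width $D$ with initial vector $\mathbf s_0$ has at least $2^L$ pivots.*

For $D\le L$ the bound is $2^{\Omega(n^{1/5})}$.

**Corollary 2.3.** *Consider a possibly randomized **s**-monotone rule that breaks ties by a fixed order. Suppose that the distribution of its initial vector does not depend on $\mathbf c$ or $B_0$. For infinitely many $n$ there is a problem with $n$ variables on which the simplex algorithm with this rule makes $2^{\Omega(n^{1/5})}$ pivots in expectation.*

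**Proof.** Take $D=1$. One of the $4L$ pairs is the pair of Theorem 2.2 with probability at least $1/(4L)$. ∎

The polytope is a slightly deformed product of $L$ identical *units*, and the variables of each unit form four *sides*. A unit can be given an objective that *tests* one side with a tolerance $\tau$. If the nonbasic variables of low preference are few, as measured against $\tau$, the unit reaches an optimum without any of them entering. Otherwise they must enter one by one, and each of these pivots passes a new objective to another unit. In this way all sides of the other units are tested in turn, with a larger tolerance. The side holding the least preferred variables then repeats the process one level deeper.

Three ingredients have precedents. Passing objectives between factors follows the idea of deformed products [1]. Redundant copies of variables are used against a random order in [10]. Our nonnegative polynomials with prescribed roots are those that prove the neighborliness of cyclic polytopes [11].

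## 3 Units

### 3.1 Construction

Put

$$K=16(L-1),\quad \tau_j=(j-1)(K+D),\quad R=\tau_{L+1},\quad N=4R+1,\quad G=14R+14 .$$

All further constants are rational and are chosen in the order in which they appear. Let $\mathcal P$ be the space of polynomials of degree at most $2R$. Write $q_{[i]}$ for the coefficients of $q$, and let $\ell(q)=\sum_{k=1}^Nq(k)$.

**Nodes and heights.** A *node* is a pair $p=(g,k)$ with $0\le g\le G$ and $1\le k\le N$. Put $z_p=k+g\xi$. Lagrange interpolation gives weights $\omega_p$, with $\omega_{(0,k)}=1$, such that

$$\sum_{k=1}^N\omega_{(g,k)}\,q(z_{(g,k)})=\ell(q)\qquad\text{for all } g\text{ and all }q\in\mathcal P .$$

These weights tend to 1 as $\xi\to0$. Fix $\xi>0$ so small that the $z_p$ are distinct and all $\omega_p\ge1/2$.

The *height* $h(Z)$ of a set $Z$ of nodes is the least $h\ge0$ such that some nonzero polynomial of degree at most $2h$ is nonnegative at all $z_p$ and vanishes for $p\in Z$. The height is monotone in $Z$. Multiplying by a square, and counting roots, we get

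$$h(Z\cup\{p\})\le h(Z)+1,\qquad |Z|\le2h(Z).\tag{1}$$

Let $\mathcal P(Z)$ be the compact set of those $q\in\mathcal P$ that are nonnegative at all nodes, vanish on $Z$, and satisfy $\ell(q)=1$. It is nonempty exactly when $h(Z)\le R$. By compactness there is $C\ge1$ such that:

* if $q\in\mathcal P$ and $\sum_k|q(k)|\le1$, then all $|q_{[i]}|\le C$;
* every $q\in\mathcal P(Z)$ has $|q_{[i]}|\ge1/C$ for some $i\ge2h(Z)-1$.

Put $H=2C^2$ and

$$\|q\|=\max_iH^{\lceil i/2\rceil-R-1}|q_{[i]}|,\qquad M(Z)=\min_{q\in\mathcal P(Z)}\|q\| .$$

Then $C^{-1}\le M(Z)/H^{h(Z)-R-1}\le C$. For different heights these ranges are disjoint, and they all lie in $(0,1/2]$.

Consider the solvable systems in the unknowns $(q,\rho)\in\mathcal P\times\mathbb R$ that consist of $\ell(q)=1$, some equations $q(z_p)=0$, and some equations $\pm H^{\lceil i/2\rceil-R-1}q_{[i]}=\rho$. A number is *critical* if it is the only value of $\rho$ permitted by one of these systems. There are finitely many critical numbers. We can therefore choose noncritical numbers

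$$0<\alpha_0<\alpha_0'<\gamma_0<\alpha_1<\alpha_1'<\gamma_1<\dots<\alpha_R<\alpha'_R<\gamma_R<1$$

such that, with $J_h=[\alpha_h,\alpha_h']$,

$$M(Z)\in\operatorname{int}J_{h(Z)}\qquad\text{whenever }h(Z)\le R.\tag{2}$$

**The polygon.** Let $\Pi$ be the convex hull, in the $(\nu,w)$-plane, of the *apex* $(0,9)$ and the points $(\nu,\nu^2)$ with

$$\nu\in\{\pm2\}\cup\{\pm(1-\alpha_h),\ \pm(1-\alpha_h'),\ \pm(1-\gamma_h):0\le h\le R\}.$$

Its *lower chain* consists of the edges not containing the apex. For $\beta\in\{+,-\}$, identified with $\pm1$, let $e(\beta,h)$ be the lower edge on which $1-\beta\nu\in J_h$. These edges are pairwise disjoint.

**The polytope.** A unit has two *banks* $\beta\in\{+,-\}$. Its variables are $x_{\beta,\sigma,p}$, where $\sigma\in\{+,-\}$ and $p$ is a node. The variables with given $\beta$ and $\sigma$ form the *side* $(\beta,\sigma)$. For a set $F$ of variables and a side $S$, we identify $F\cap S$ with a set of nodes, and call $h(F\cap S)$ the height of $F$ on $S$.

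We use auxiliary unknowns $q_+,q_-\in\mathcal P$ and a *pointer* $(\nu,w)$. Let $a_1,\dots,a_G$ be the following affine functions of them.

* The $4(2R+1)$ *norm functions* $1-\beta\nu\pm H^{\lceil i/2\rceil-R-1}q_{\beta,[i]}$. Those of bank $\beta$ are nonnegative exactly when $\|q_\beta\|\le1-\beta\nu$.
* The $6R+9$ *edge functions* $a_e$, whose nonnegativity describes $\Pi$.
* The function $a_G=\Gamma-\sum_{g<G}a_g$, where $\Gamma$ is so large that $a_G>0$ whenever the others are nonnegative.

Define

$$\lambda_{\beta,g}=\sum_{p=(g,k)}\omega_p(x_{\beta,+,p}+x_{\beta,-,p})-1,\qquad\Lambda_\beta=\sum_{g\ge1}\lambda_{\beta,g},\qquad\mu_\beta=\ell(q_\beta).$$

For a small $\varepsilon>0$, fixed in Lemma 3.1, impose the equations

$$x_{\beta,+,p}-x_{\beta,-,p}=q_\beta(z_p),\qquad\lambda_{\beta,0}=0,\qquad\lambda_{+,g}+\lambda_{-,g}=\varepsilon a_g\quad(g\ge1).$$

The vector $x$ determines the auxiliary unknowns. So the equations define an affine space $E$ of vectors $x$, on which $q_+,q_-,\nu,w,\Lambda_+$ vary independently and $\Lambda_++\Lambda_-=\varepsilon\Gamma$. We have $\dim E\ge2(G+1)N-G-2>8R$.

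The *unit* is $Q=\{x\in E:x\ge0\}$. It is bounded, since the $\lambda_{\beta,g}$ are at least $-1$ and have a constant sum. On $Q$ the equation $\lambda_{\beta,0}=0$ gives $\sum_k|q_\beta(k)|\le1$. Hence $|\mu_\beta|\le1$ and $\|q_\beta\|\le1/2$. For either sign $\sigma$ we have on $E$

$$\lambda_{\beta,g}=\sigma\mu_\beta-1+2\sum_{p=(g,k)}\omega_p\,x_{\beta,-\sigma,p}.\tag{3}$$

A point of $Q$ is *settled for* $S=(\beta,\sigma)$ if $\sigma\mu_+=\sigma\mu_-=1$ and $\Lambda_\beta=0$. Its *allowance* is then $\rho=1-\beta\nu$. By (3), a settled point has these properties.

* The side $(\beta,-\sigma)$ vanishes, and all $a_g\ge0$.
* All $x_{-\beta,-\sigma,p}\le\varepsilon\Gamma$. If $a_g>0$, then $x_{-\beta,-\sigma,(g,k)}>0$ for some $k$.
* If the variables of $Z\subseteq S$ vanish, then $\sigma q_\beta\in\mathcal P(Z)$. Consequently

$$h(Z)\le R\qquad\text{and}\qquad\rho\ge M(Z).\tag{4}$$

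**The objectives.** Let $\mathcal A$ be the span of $\mu_+,\mu_-,\Lambda_+,\nu,w$, as functions on $E$ modulo constants. For $S=(\beta,\sigma)$ and $0\le\tau\le R$ put

$$f_{S,\tau}=-C_1\sigma(\mu_++\mu_-)+C_2\Lambda_\beta+\psi,\qquad\psi=w-2\beta(1-\gamma_\tau)\nu .$$

We call $\tau$ the *tolerance*. On the lower chain, $\psi$ is minimized at the vertex with $1-\beta\nu=\gamma_\tau$, and increases strictly away from it. The unique minimizer of $-\psi$ on $\Pi$ is the apex.

Modulo constants, $-f_{S,\tau}$ has the same form for the side $(-\beta,-\sigma)$, with $-\psi$ as its third term. We take $C_2$, and then $C_1$, so large that each of these objectives orders the vertices of $Q$ lexicographically by its three terms. Lemma 3.3 may require larger values.

### 3.2 Reduced costs in a unit

Fix a feasible basis of $Q$ and $f\in\mathcal A$. On $E$ we have $f=\text{const}+\sum_vd_vx_v$, where the reduced costs $d_v$ vanish for basic $v$. For $p=(g,k)$ put

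$$\Delta_{\beta,g}=\frac{d_{\beta,+,p}+d_{\beta,-,p}}{2\omega_p}.$$

This does not depend on $k$. Indeed, we can add $1/\omega_p$ to both variables of bank $\beta$ at $p$, and subtract $1/\omega_{p'}$ from both at $p'=(g,k')$, without leaving $E$ or changing $f$. Similarly, we can shift weight between the banks for one $g\ge1$ and back for another. Hence

$$\delta_g=\Delta_{\beta,g}-\Delta_{\beta,G}\qquad(g\ge1)$$

does not depend on $\beta$.

Substitute $x_{\beta,\sigma,p}=x_{\beta,-\sigma,p}+\sigma q_\beta(z_p)$ and use (3). For either $\sigma$ we obtain

$$f=\text{const}+\varepsilon\sum_{g<G}\delta_ga_g+\sum_{\beta}\Big(\Delta_{\beta,G}\Lambda_\beta-\sigma\mu_\beta\sum_{g\ge0}\Delta_{\beta,g}+\sigma\sum_pd_{\beta,\sigma,p}\,q_\beta(z_p)\Big).\tag{5}$$

We may compare separately the parts of (5) that depend on $q_+$, on $q_-$, on $(\nu,w)$ and on $\Lambda_+$.

**Lemma 3.1.** *Let $\varepsilon$ be sufficiently small. Suppose that the basic point is settled for $(\beta,\sigma)$, with allowance at most 1. Then for every $f\in\mathcal A$:*

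1. *$d$ vanishes on the side $(-\beta,\sigma)$;*
2. *$\Delta_{-\beta,g}=\delta_g=0$ whenever $a_g>0$.*

**Proof.** Let $Z$ be the set of nodes with $x_{-\beta,\sigma,p}=0$. On $Z$ we have $|q_{-\beta}(z_p)|\le\varepsilon\Gamma$, whereas $|\ell(q_{-\beta})|=1$. There are finitely many sets of nodes. So for small $\varepsilon$, the functional $\ell$ on $\mathcal P$ is not in the span of the evaluations at $Z$. Therefore $|Z|\le2R$, and these evaluations together with $\ell$ are linearly independent.

Let $d^*=\max_p|d_{-\beta,\sigma,p}|$, and note that $d_{-\beta,\sigma,p}=0$ outside $Z$. If $a_g>0$, some $x_{-\beta,-\sigma,(g,k)}$ is positive, hence basic, so $|\Delta_{-\beta,g}|\le d^*$. This applies to $g=G$. It also applies to the norm functions of bank $-\beta$, since $1+\beta\nu\ge1>\|q_{-\beta}\|$. Thus $|\delta_g|\le2d^*$ for these norm functions.

The function $f$ depends on $q_{-\beta}$ only through $\ell$. By the $q_{-\beta}$-part of (5), the combination of the evaluations at $Z$ with coefficients $d_{-\beta,\sigma,p}$ differs from a multiple of $\ell$ by a functional of norm $O(\varepsilon d^*)$. Linear independence gives $d^*\le C'\varepsilon d^*$, where $C'$ is independent of $\varepsilon$, $f$ and the basis. For small $\varepsilon$ this forces $d^*=0$, and both claims follow. ∎

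In the situation of Lemma 3.1, let $\delta^*$ be the sum of the $\delta_g$ over the norm functions of bank $\beta$. The $(\nu,w)$-part of (5) says that the $(\nu,w)$-part of $f$ equals

$$\text{const}+\varepsilon\sum_{e\text{ contains the pointer}}\delta_ea_e+\varepsilon\delta^*(1-\beta\nu).\tag{6}$$

**Lemma 3.2.** *Let $f=f_{S,\tau}$. Suppose that the basic point is settled for $S=(\beta,\sigma)$, with allowance $\rho\in[\gamma_\tau,1]$. Then the pointer is on the boundary of $\Pi$. If it is on the lower chain, then:*

1. *$\delta^*=0$ if the pointer is a vertex of $\Pi$;*
2. *if $\rho\in J_h$, then $\delta_{e(\beta,h)}$ is negative for $\rho=\alpha_h$ and positive otherwise.*

**Proof.** Since $\psi$ depends on $w$, the sum in (6) is not empty. This proves the first assertion.

Regard $q=\sigma q_\beta$ and $\rho$ as unknowns. The $q_\beta$-part of (5) gives an identity

$$\varepsilon\sum_g\delta_ga_g+\sum_pd_{\beta,\sigma,p}\,q(z_p)=\varepsilon\delta^*\rho+\kappa\,\ell(q)$$

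for some $\kappa$, where $g$ ranges over the norm functions of bank $\beta$. Every function with a nonzero coefficient on the left vanishes at the basic point. If $\delta^*\ne0$, the vanishing of these functions and the equation $\ell(q)=1$ determine $\rho$. Then $\rho$ is critical, so the pointer is not a vertex. This proves 1.

In the relative interior of a lower edge $e$, the coefficient of $w$ in (6) gives $\delta_e>0$. At a vertex with edges $e$ and $e'$, part 1 and (6) show that $\delta_e$ has the sign of the change of $\psi$ when we leave the vertex along $e'$. This proves 2, since $\psi$ increases with $\rho$ beyond $\gamma_\tau$. ∎

The next lemma is the property for which the unit was designed.

**Lemma 3.3.** *Let $f=\pm f_{S,\tau}$ with $S=(\beta,\sigma)$. At a feasible basis, let $F$ be a set of nonbasic variables of height at most $R$ on each side. Suppose that $F$ contains all variables with negative reduced cost, and put $h=h(F\cap S)$.*

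1. *If $f=-f_{S,\tau}$ or $h\le\tau$, then no reduced cost is negative, and $\delta_e=0$ for all edges $e=e(\pm,i)$.*
2. *If $f=f_{S,\tau}$ and $h>\tau$, then all negative reduced costs belong to $S$.*
3. *If $f=f_{S,\tau}$, then the basic point is settled for $S$, its pointer is on the lower chain, and its allowance is $\max\{\gamma_\tau,M(F\cap S)\}$. Moreover, the whole side $(\beta,-\sigma)$ is nonbasic.*

**Proof.** If $f=-f_{S,\tau}$, rename $(-\beta,-\sigma)$ as $S=(\beta,\sigma)$. In both cases $f=-C_1\sigma(\mu_++\mu_-)+C_2\Lambda_\beta+\tilde\psi$, where $\tilde\psi$ is the third term.

*The basic point.* Let $P^\circ$ be the minimizer of $\tilde\psi$ on $\Pi\cap\{1-\beta\nu\ge M(F\cap S)\}$. It is the apex in the negative case, and the point described in 3 otherwise. We construct a point of $Q$ with $x_F=0$ that is settled for $S$ and has pointer $P^\circ$.

For each bank $\beta'$, let $\sigma q_{\beta'}$ be a polynomial of least norm in $\mathcal P(F\cap(\beta',\sigma))$. Then all $a_g\ge0$. By (1), $F$ contains at most $4R<N$ variables of bank $-\beta$. So for each $g\ge0$ there is a node $p_g=(g,k)$ at which neither variable of that bank is in $F$. Put

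$$x_{-\beta,-\sigma,p_g}=\frac{\varepsilon a_g}{2\omega_{p_g}}\qquad(g\ge1).$$

Set the other variables with sign $-\sigma$ to zero, and put $x_{\beta',\sigma,p}=x_{\beta',-\sigma,p}+\sigma q_{\beta'}(z_p)$. This is the required point.

By hypothesis, the basic point minimizes $f$ on the face $x_F=0$. By the lexicographic ordering it is settled for $S$ too, and by (4) its pointer is $P^\circ$. Its allowance is at most 1, so Lemma 3.1 applies.

*The bank $-\beta$.* The reduced costs vanish on $(-\beta,\sigma)$. The nodes $p_g$ show that $\Delta_{-\beta,g}\ge0$ for all $g\ge0$. Hence the reduced costs on $(-\beta,-\sigma)$ are nonnegative. Since $\Delta_{-\beta,G}=0$, we also have $\delta_g\ge0$ for all $g\ge1$.

*The bank $\beta$.* In case 1, the pointer is the apex or, by (2), the vertex with allowance $\gamma_\tau$. Neither lies on an edge $e(\pm,i)$, so these edges have $\delta_e=0$. At the apex all norm functions are positive, and at the other vertex Lemma 3.2 applies. So $\delta^*=0$, and by nonnegativity $\delta_g=0$ for every norm function.

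In case 2, the pointer is interior to an edge $e$, and (6) determines $\delta_e$ and $\delta^*$ from $\psi$. Thus in both cases all $\delta_g=O(1)$. Here $O(1)$ denotes a bound independent of $C_1$ and $C_2$.

The numbers $d_{\beta,\sigma,p}$ are supported on the roots of $q_\beta$. There are at most $2R$ roots, and $\ell(q_\beta)\neq0$, so the evaluations at these roots and $\ell$ are linearly independent. The $q_\beta$-part of (5) now gives

$$d_{\beta,\sigma,p}=O(1),\qquad\sum_{g\ge0}\Delta_{\beta,g}=C_1+O(1),$$

and it gives $d_{\beta,\sigma,p}=0$ in case 1. The $\Lambda_+$-part gives $\Delta_{\beta,G}=C_2$. Hence $\Delta_{\beta,g}=C_2+O(1)$ for $g\ge1$, and $\Delta_{\beta,0}=C_1-GC_2+O(1)$.

For large $C_2$ and larger $C_1$ it follows that

$$d_{\beta,-\sigma,p}=2\omega_p\Delta_{\beta,g}-d_{\beta,\sigma,p}>0\qquad\text{for all }p=(g,k).$$

So the side $(\beta,-\sigma)$ is nonbasic and has no negative reduced cost. ∎

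## 4 Complexity of pivot algorithms with s-monotone index selection rules

### 4.1 The primal simplex algorithm

Take $L$ copies of $E$, with points $y^1,\dots,y^L$. From now on a side is a side of a particular unit, and $f_{S,\tau}$ is a function of the point $y^u$ of the unit containing $S$.

**The programs.** For $1\le j<L$, each unit $u$ has a *program of level* $j+1$. This is a list of $K$ *instructions*, in two identical *rounds*. A round lists

1. the *flushes* $f_{S,R}$, for the $4(L-1)$ sides $S$ outside $u$, and then
2. the *tests* $f_{S,\tau_{j+1}}$, for the same sides.

Attach the $k$th instruction to the two edges $e(\pm,\tau_j+K+1-k)$ of unit $u$. We call these edges *slots*, and write $f_{u,e}$ for the instruction on the slot $e$.

**The constraints.** Choose a small generic vector $\pi>0$. Then the system $y\in E$, $y+\pi\ge0$ is nondegenerate, and its feasible bases are feasible bases of $Q$.

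For a slot $e$, let $\chi_e$ be the vector with entries $1/(2\omega_{(e,1)})$ at both variables of bank $+$ at the node $(e,1)$, entries $-1/(2\omega_{(G,1)})$ at both variables of bank $+$ at $(G,1)$, and zeros elsewhere. Thus $d^T\chi_e=\delta_e$. The constraints of our problem are

$$x^u=y^u+\pi-\eta\sum_{\text{slots }e}f_{u,e}(y)\,\chi_e\ \ge\ 0\qquad(u=1,\dots,L).\tag{7}$$

For small $\eta>0$ the map $y\mapsto x$ is injective, and its image is an affine space $\{A\mathbf x=\mathbf b\}$. The number of variables is $4L(G+1)N=O(L^3(L+D)^2)$.

For $\eta=0$ the system is bounded and nondegenerate. For small $\eta$ it retains these properties and has the same feasible bases. So a feasible basis consists of a feasible basis of each unit, and a pivot changes the basis of only one unit. The *position* of a unit is the vertex of the unperturbed polytope $Q$ defined by its basis.

**The reduced costs.** The objective will be $c_0=f_{S,0}$ for some side $S$. Given a feasible basis, define a linear operator $T$ on the direct sum of the $L$ copies of $\mathcal A$. For an objective $f$ of unit $u$, put

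$$Tf=\sum_{\text{slots }e}\delta_e(f)\,f_{u,e}.$$

Let

$$c=\sum_{i\ge0}\eta^iT^ic_0,\tag{8}$$

and let $d^u$ be the vector of reduced costs, in unit $u$, of the component $c^u$. By (7),

$$\sum_u(d^u)^Tx^u=\text{const}+c-\eta Tc=\text{const}+c_0 .$$

Hence the $d^u$ are the reduced costs of the whole problem. We take $\eta$ so small that, for all bases and all choices of $c_0$, the series converges and every reduced cost has the sign of the first nonzero term of its expansion.

We will use the following consequence of (8): a $T$-invariant subspace containing $c_0$ also contains $c$.

**Stages.** Fix an **s**-monotone run of width $D$. A unit is *engaged on* $f_{S,\tau}$ if its position is settled for $S$, with the pointer on the lower chain and the allowance in $(\gamma_\tau,1)$. By Lemma 3.1, $T$ maps every objective of an engaged unit to a multiple of the instruction on the slot containing its pointer. If there is no such slot, the image is zero.

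**Definition 4.1.** For $1\le j\le L$, a *$j$-stage* consists of pivot times $t_1<\dots<t_K$, distinct units $u_1,\dots,u_j$, and objectives $f_i=f_{S_i,\tau_i}$ of $u_i$, with $f_1=c_0$. The other units and their sides are called *free*. We require the following.

1. Throughout $[t_1,t_K]$, each $u_i$ is engaged on $f_i$, and for $i<j$ the objective $Tf_i$ is a positive multiple of $f_{i+1}$.
2. The allowance of $u_j$ is nonincreasing on $[t_1,t_K]$, and lies in the interior of $J_{\tau_j+K+1-k}$ at time $t_k$.
3. Some set of height at most $\tau_{j+1}$ on each free side contains all candidates of the free units at the times $t_1,\dots,t_K$.

The whole run, with all units free, is the *0-stage*.

The *signal* of a $j$-stage at a given time is $T^jc_0$. For $j=0$ it is $c_0$, which we count as a test. For $1\le j<L$ it is a multiple of the instruction on the slot containing the pointer of $u_j$, or zero if there is no such slot. By Lemma 3.2, the multiple is negative at the end of the slot with the smaller allowance, and positive on the rest of the slot. In particular, at time $t_k$ the signal is a positive multiple of the $k$th instruction of level $j+1$.

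**Lemma 4.2.** *Consider a time in a $j$-stage, where $0\le j<L$. Let $F$ be a set of nonbasic variables of the free units that contains all their candidates and has height at most $\tau_{j+2}$ on each free side.*

1. *If the signal is a positive multiple of $f_{S,\tau}$ and $S$ is free, then the conclusion of Lemma 3.3(3) holds in the unit of $S$.*
2. *If some free unit has a candidate, then the signal is a positive multiple of a test $f_{S,\tau_{j+1}}$, and all candidates of the free units lie in $S$.*

**Proof.** Write the signal as $\kappa\varphi$, where $\kappa\ne0$ and $\varphi$ is an instruction, $c_0$, or zero. Let $V$ be the space of all objectives of $u_1,\dots,u_j$. Then $TV\subseteq V+\mathbb R\varphi$, and $T^ic_0\in V$ for $i<j$. If $\varphi\in V$, then $c\in V$, and the free units have no candidates.

Otherwise $\varphi=f_{S,\tau}$ belongs to a free unit $u$, and $\eta^j\kappa\varphi$ is the leading term of $c^u$. Every variable with negative reduced cost for $\kappa\varphi$ is a candidate, and so lies in $F$. Hence Lemma 3.3 applies to $\operatorname{sign}(\kappa)\varphi$. This proves 1.

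In case 1 of Lemma 3.3 we have $T\varphi=0$, so $V+\mathbb R\varphi$ is invariant. Thus $c^u$ is a positive multiple of $\kappa\varphi$, and the other free units have objective zero. There are no free candidates.

In case 2 of Lemma 3.3 we have $\kappa>0$ and $\tau<h(F\cap S)\le\tau_{j+2}\le R$. So $\varphi$ is a test, and $u$ is engaged on it with allowance in the interior of $J_{h(F\cap S)}$. Consequently $T\varphi$ is zero, or a positive multiple of an instruction $\varphi'$ of level $j+2$. Such an instruction belongs to a unit $u'\ne u$ and has tolerance at least $\tau_{j+2}$.

If $T\varphi\in V$, then $V+\mathbb R\varphi$ is invariant. If not, $u'$ is free and the leading term of $c^{u'}$ is a positive multiple of $\varphi'$. Lemma 3.3(1) then shows that $T\varphi'=0$ and that $\varphi'$ has no negative reduced cost. So $V+\mathbb R\varphi+\mathbb R\varphi'$ is invariant.

In either case $c^u$ is exactly a positive multiple of $\varphi$, and no other free unit has a candidate. Lemma 3.3(2) completes the proof. ∎

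The next lemma shows that testing the side with the least preferred variables produces a deeper stage.

**Lemma 4.3.** *Let $t^\circ\le t^*$ be times in a $j$-stage, where $0\le j<L$. Let $S$ be a side of a free unit $u$, let $\theta\in\mathbb R$, and put $\tau=\tau_{j+1}$. Let $W_t$ be the set of variables of the free units with $\mathbf s_t$-value at most $\theta$, and let $Z_t$ be the set of nonbasic members of $W_t\cap S$. Assume that*

1. *$W_{t^\circ}$ has height at most $\tau_{j+2}$ on each free side, and $h(Z_{t^\circ})\ge\tau+K$;*
2. *at time $t^*$ the position of $u$ is settled for $S$, with allowance $\gamma_\tau$;*
3. *the times in $[t^\circ,t^*]$ at which the signal is a positive multiple of $f_{S,\tau}$ form an interval.*

*Then $[t^\circ,t^*)$ contains a $(j+1)$-stage.*

**Proof.** Preferences never decrease, so $W_t\subseteq W_{t^\circ}$ for $t\ge t^\circ$. By (2) and (4), $h(Z_{t^*})\le\tau$. The value of a variable changes only when it moves, so $Z_t$ loses an element only when that element enters. By (1), the height then drops by at most one.

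For $k=1,\dots,K$, let $t'_k$ be the first time $t\ge t^\circ$ with $h(Z_{t+1})\le\tau+K-k$. Then $t'_1<\dots<t'_K<t^*$. At time $t'_k$ we have $h(Z_{t'_k})=\tau+K+1-k$, and a member of $Z_{t'_k}$ enters.

At such a time $t$ the entering variable has value at most $\theta$, and hence so do all candidates. This gives condition 3 of Definition 4.1, with the set $W_{t^\circ}$. It also lets us apply Lemma 4.2 to the nonbasic members of $W_t$. Since $S$ contains a candidate, the signal is a positive multiple of $f=f_{S,\tau}$. Moreover, $u$ is engaged on $f$, with allowance $M(Z_t)\in\operatorname{int}J_{\tau+K+1-k}$.

It remains to control the other times in $I=[t'_1,t'_K]$. By assumption 3, the leading term of $c^u$ is a positive multiple of $f$ throughout $I$. Every variable entering in $u$ therefore has nonpositive reduced cost for $f$. So the value of $f$ at the position of $u$ never increases on $I$. By the lexicographic ordering, this position stays settled for $S$, and $\psi$ never increases.

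On $I$ we have $h(Z_t)>\tau$, so the allowance exceeds $\gamma_\tau$ by (2) and (4). The function $\psi$ increases with $w$, and it increases with the allowance along this part of the lower chain. Thus the allowance never exceeds its value at $t'_1$, which is less than 1.

By Lemma 3.2 the pointer lies on the boundary of $\Pi$. It cannot lie on an upper edge: there $\psi\ge2$ for $|\nu|\le1$, whereas $\psi\le1$ at time $t'_1$. So it stays on the lower chain, and the allowance is nonincreasing.

Hence the times $t'_k$, with $u_{j+1}=u$ and $f_{j+1}=f$, form a $(j+1)$-stage. ∎

Variables of low preference might be basic at first and leave the basis only later. The flushes remove this difficulty.

**Lemma 4.4.** *For $1\le j<L$, every $j$-stage contains two $(j+1)$-stages with disjoint time intervals.*

**Proof.** We find one stage in each round. Let $t_a<\dots<t_b$ be those of the times $t_k$ that correspond to the flushes of the round.

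By condition 3 of Definition 4.1, Lemma 4.2 applies at every $t_k$. In particular, the flush for a free side $(\beta,\sigma)$ finds the side $(\beta,-\sigma)$ of that unit entirely nonbasic. So every variable of every free unit is nonbasic at some time in $[t_a,t_b]$.

For $t\in[t_a,t_b]$, let $\theta_t$ be the least number such that the nonbasic variables with $\mathbf s_t$-value at most $\theta_t$ have height at least $\tau_{j+1}+K$ on some free side. This number exists: each unit has more than $8R$ nonbasic variables, so by (1) they have height greater than $R$ on some side.

Let $F_t$ be the set of nonbasic variables of the free units with value at most $\theta_t$. At most $D$ variables have value exactly $\theta_t$. By (1) and the minimality of $\theta_t$, the height of $F_t$ on each free side is at most $\tau_{j+1}+K-1+D\le\tau_{j+2}$.

Suppose that a member of $F_t$ enters at a time $t\in[t_a,t_b]$. Then all free candidates lie in $F_t$, and Lemma 4.2(2) says that the signal is a positive multiple of a test. This is impossible. The allowance of $u_j$ is monotone, so on $[t_a,t_b]$ the signal is zero or a multiple of a flush.

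The members of $F_t$ thus stay nonbasic and keep their values, and $\theta_t$ is nonincreasing. Put $\theta=\theta_{t_b}$. A variable of a free unit that is basic at time $t_b$ entered at some time $t\in[t_a,t_b)$. Its value was then greater than $\theta_t\ge\theta$, and it has not decreased since. Therefore, at time $t_b$, *all* variables of the free units with value at most $\theta$ are nonbasic. They form the set $F_{t_b}$.

Let $S$ be a free side on which $F_{t_b}$ has height at least $\tau_{j+1}+K$. Let $t^*$ be the time $t_k$ corresponding to the test of $S$ in this round. We apply Lemma 4.3 with $t^\circ=t_b$.

* Assumption 1 has just been proved.
* Assumption 2 follows from Lemma 4.2(1), condition 3 of Definition 4.1, and (2).
* Assumption 3 holds because the allowance of $u_j$ is monotone, and only one slot met during $[t^\circ,t^*]$ carries this test.

The intervals $[t^\circ,t^*)$ obtained for the two rounds are disjoint. ∎

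**Proof of Theorem 2.2.** For each of the $4L$ sides $S=(\beta,\sigma)$, take the objective $c_0=f_{S,0}$ and a feasible basis $B_0$ in which all of $S$ is nonbasic. Such a basis exists. In the unit of $S$, take an optimal basis of the perturbed unit for $f_{(\beta,-\sigma),R}$, and apply Lemma 3.3(3) with $F=\emptyset$. In the other units take any feasible bases.

Given $\mathbf s_0$, let $\theta$ be the least number such that the variables with value at most $\theta$ have height at least $K$ on some side $S$. We use the pair belonging to $S$. For a run of width $D$, these variables have height at most $K-1+D\le\tau_2$ on every side.

The system is nondegenerate, so the run ends, say at time $t^*$. There are no candidates at that time. By Lemma 4.2(1) with $F=\emptyset$, the unit of $S$ is then settled for $S$ with allowance $\gamma_0$. Lemma 4.3, with $j=0$ and $t^\circ=0$, gives a 1-stage.

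Repeated use of Lemma 4.4 gives $2^{L-1}$ disjoint $L$-stages. Each contains at least $K\ge2$ pivots. ∎

By duality, the corresponding statement holds for the dual simplex algorithm, with the roles of $\mathbf b$ and $\mathbf c$ interchanged.

### 4.2 The primal MBU simplex algorithm

For the MBU simplex algorithm [2] the situation is simpler, since it can be left without any choice. The example below is a version of Murty's exponential parametric programs [13], and we include it only for completeness.

The algorithm keeps a *driving* candidate $s$, and selects a row $r$ by the primal ratio test in the column of $s$. With tableau entries $t_{ri}$, it compares

$$\theta_1=\frac{|\bar c_s|}{t_{rs}}\qquad\text{and}\qquad\theta_2=\min\Big\{\frac{\bar c_i}{|t_{ri}|}:i\text{ nonbasic},\ \bar c_i\ge0,\ t_{ri}<0\Big\}.$$

It pivots in column $s$ if $\theta_1\le\theta_2$, and otherwise in a column attaining $\theta_2$.

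**Proposition 4.5.** *For every $m\ge1$ there are a problem with $2m+2$ variables and a feasible basis from which the MBU simplex algorithm meets no ties and makes $2^m$ pivots.*

**Proof.** Take nonnegative variables $y_0,\bar y_0,u_i,v_i$ for $1\le i\le m$, and abbreviate $y_i=(u_i+v_i)/2$. Minimize $-y_0+\sum_{i\ge1}10^{-i}y_i$ subject to

$$y_0+\bar y_0=1,\qquad v_i-u_i=2(2y_{i-1}-1)\quad(1\le i\le m).$$

Consider the bases consisting of $\bar y_0$ and one variable from each pair $u_i,v_i$. The derivative of $y_l$ with respect to the nonbasic variable of pair $j\le l$ is $\pm2^{l-j}$, and it is $1$ for $l=j$. So that variable has reduced cost in $10^{-j}[3/4,5/4]$. Similarly, $y_0$ has reduced cost in $[-5/4,-3/4]$, and it is the only candidate.

Treat $y_0$ as a parameter. A basis of this kind is feasible exactly when $y_i=|2y_{i-1}-1|$ for all $i$. The feasible basis changes at the $2^m-1$ points $y_0=k/2^m$ with $0<k<2^m$, and at each of them exactly one basic variable vanishes. Start from the basis for the first interval. The primal ratio test selects the variable that vanishes at the end of the current interval, say in pair $i$.

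In its row, the nonbasic variable of pair $i$ has entry $-1$ and ratio at most $\frac54\,10^{-i}$. For $j<i$, the nonbasic variable of pair $j$ has entry $\pm2^{i-j+1}$, and so does $y_0$, with $j=0$. Their ratios are at least $\frac34\,10^{-j}2^{j-i-1}\ge\frac{15}8\,10^{-i}$. Later pairs have entry zero.

So the algorithm exchanges $u_i$ and $v_i$, and moves to the next interval. After $2^m-1$ such pivots, $y_0$ replaces $\bar y_0$. ∎

## 5 Conclusions and further research

The monotonicity that makes **s**-monotone rules finite also forces them to be slow. If the initial preferences are independent of the objective and the starting basis, and ties are broken by a fixed order or involve few variables, no way of computing the updates avoids $2^{\Omega(n^{1/5})}$ simplex pivots. Several questions remain.

1. **The criss-cross algorithm** is not covered. Our proof uses primal feasibility, and there a variable of low preference can also remain in the basis with a negative value.
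2. **Initial preferences that depend on $\mathbf c$ and $B_0$** are not covered. If some simplex path never removes a variable that has entered, then ordering the variables by their entering times makes the minimal index rule follow that path. A lower bound in this setting needs polytopes without such paths.
3. **Dual degeneracy** is essential to our proof, since the tolerances rely on reduced costs that are exactly zero. We do not know whether the theorem holds for generic objectives.
4. **The exponent** $1/5$ comes from the size of the units, and we do not know whether a bound $2^{\Omega(n)}$ holds.

## References

[1] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[2] K. M. Anstreicher and T. Terlaky. A monotonic build-up simplex algorithm for linear programming. *Operations Research*, 42(3):556–561, 1994.

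[3] D. Avis and V. Chvátal. Notes on Bland's pivoting rule. *Mathematical Programming Study*, 8:24–34, 1978.

[4] J. Baligács, Y. Disser and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

[5] A. E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.

[6] R. G. Bland. New finite pivoting rules for the simplex method. *Mathematics of Operations Research*, 2:103–107, 1977.

[7] Zs. Csizmadia and T. Illés. The s-monotone index selection rules for pivot algorithms of linear programming. Operations Research Report 2010-02, Eötvös Loránd University, Budapest, 2010.

[8] Y. Disser, G. Loho, M. Maat and N. Mosis. Lower bounds for ranking-based pivot rules. *STACS 2026*; arXiv:2512.16684.

[9] Y. Disser and N. Mosis. A unified worst case for classical simplex and policy iteration pivot rules. arXiv:2309.14034, 2023.

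[10] O. Friedmann, T. D. Hansen and U. Zwick. Random-Facet and Random-Bland require subexponential time even for shortest paths. arXiv:1410.7530, 2014.

[11] D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7:225–232, 1963.

[12] G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society*, 26:315–316, 1992.

[13] K. G. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219, 1980.

[14] S. Zhang. On anti-cycling pivoting rules for the simplex method. *Operations Research Letters*, 10:189–192, 1991.
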